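# Pricing of Reusable Resources under Ambiguous Distributions: Counterexamples and a Short Proof of Corrected Asymptotic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doan, Lei and Shen (2020) use two robust deterministic programs to bound the worst-case revenue from a reusable resource when the distributions of reservation prices and service times are ambiguous. We show that their main theorem, as stated in the accepted manuscript, is false: small instances violate both its equality and its upper bound. We then give a short proof of a corrected theorem for the same finite-horizon model, with booking limits allowed. We assume that the lowest acceptance probability function belongs to the uncertainty set, and that it is either affine or invertible with revenue concave in demand. A single two-sided estimate, valid at every scale, gives all three relations of the corrected theorem. The original statement follows when the acceptance functions are known and each service-time uncertainty set has a pointwise largest tail function.

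**Keywords:** dynamic pricing; reusable resources; distributional ambiguity; deterministic approximation; booking limits

## 1 Introduction

Optimal dynamic prices are rarely computable, so revenue management often replaces random demand by its mean. Gallego and van Ryzin (1994, 1997) showed that the resulting deterministic problem bounds the revenue of every policy, and that its prices are asymptotically optimal as demand and capacity grow together.

For reusable resources, Levi and Radovanović (2010) derive admission policies from a linear program, and Lei and Jasin (2020) study pricing with deterministic service times. Besbes et al. (2019) prove universal guarantees for static prices, and Balseiro et al. (2023) improve on static prices by using two price levels. These papers take the distributions as known. Doan et al. (2020), henceforth DLS, let both the acceptance probabilities and the service-time distributions range over uncertainty sets. Their main result, Theorem 1, places the limiting worst-case revenue between two deterministic values. We refer throughout to their accepted manuscript and have not compared it with the version of record.

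This paper makes two contributions. First, we show that the theorem of DLS cannot be proved at its stated strength, because two of its three relations are false. We know of no earlier correction. The cause is the familiar gap between static and adjustable robust optimization (Ben-Tal et al. 2004, Marandi and den Hertog 2018). Their deterministic prices must be feasible for all distributions at once, whereas a policy can react to the occupancy it observes.

Second, we correct the two deterministic values and prove the resulting theorem, under a regularity condition weaker than theirs and with booking limits allowed, as in their proof. Our tools, Jensen's inequality and fixed prices with booking limits, come from Gallego and van Ryzin (1994, 1997) and are also used by DLS. The simplification lies in setting both the constraints and the booking limits by the *lowest* acceptance function. One estimate then gives all three relations. We need no state variables, no upper acceptance function, and no transfer of policies between problems. A pointwise inequality replaces their moment bound for a truncated binomial variable and its subsequent minimization over the uncertainty set.

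Section 2 states the model. Section 3 contains the counterexamples, the corrected theorem and its proof, and Section 4 concludes. Appendix A proves the existence of a limit that DLS take for granted. The bounds do not depend on it.

## 2 Problem Description and Formulations

Fix a scale $\theta\in\mathbb N$. A seller with $\theta C$ units of a resource, $C>0$, offers products $i=1,\dots,n$ in periods $t=1,\dots,T$. Each period consists of $\theta$ sub-periods. At most one customer arrives in a sub-period of period $t$, and the probability of an arrival for product $i$ is $\bar r_i^t$.

A customer accepts a price $p\in\mathcal P_i=[p_i^{\min},p_i^{\max}]\subset[0,\infty)$ with probability $a_i(p)$. The non-increasing function $a_i$ is an unknown member of a set $\mathcal U_i^a$. Every member vanishes at the null price $p_i^{\max}$, and posting that price *closes* the product. The pointwise infimum and supremum of $\mathcal U_i^a$ are denoted by $\underline a_i$ and $\bar a_i$.

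A sale of product $i$ in period $s$ takes $c_i\in\mathbb N$ units for a service time $\tau\in\{1,\dots,\tau_i^{\max}\}$. It is present at the end of period $t\ge s$ if $\tau>t-s$. The tail function $\beta_i(k)=\mathbb P(\tau>k)$ is an unknown member of a set $\mathcal U_i^b$. We write $\mathcal U^a=\prod_i\mathcal U_i^a$, $\mathcal U^b=\prod_i\mathcal U_i^b$, and $\beta_i^{\max}(k)=\mathbb I\{k<\tau_i^{\max}\}$. Arrivals, reservation prices and service times are independent. The seller learns about service times only by seeing which sales are present at the end of each period.

At any moment of period $t$, the *load* is the number of units taken by

- the sales made so far in period $t$, and
- the sales from periods $s<t$ that were present at the end of period $t-1$ and satisfy $t-s<\tau_i^{\max}$.

The *admission rule* of DLS closes product $i$ whenever the load plus $c_i$ exceeds $\theta C$. The load therefore never exceeds $\theta C$. If $D_i(t)$ counts the sales of product $i$ present at the end of period $t$, then

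$$\sum_{i=1}^n c_iD_i(t)\le\theta C,\qquad t=1,\dots,T. \tag{1}$$

A *policy* chooses prices $p_i^t$ at the start of each period. In each sub-period it either posts $p_i^t$ or closes product $i$, subject to the admission rule. All its decisions are based on the observed past. Display (18) of DLS closes a product only when forced, but the policy in their proof also closes at booking limits. We allow this voluntary closing. Our counterexamples do not use it, so they apply under either convention.

Let $J_\theta(\pi;a,\beta)$ be the expected revenue of policy $\pi$, and put

$$V_\theta=\sup_\pi\ \inf_{a\in\mathcal U^a,\ \beta\in\mathcal U^b}J_\theta(\pi;a,\beta).$$

Let $V_\theta^m$ be the same quantity with $\mathcal U^b$ replaced by $\{\beta^{\max}\}$. DLS denote these values by $\min Z_\theta^*(a,\beta)$ and $\min Z_\theta^m(a)$. If their notation is read as letting the policy know $(a,\beta)$, the supremum and infimum are exchanged. All our examples and proofs remain valid under that reading.

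## 3 Deterministic Approximation

For prices $p=(p_i^t)$ with $p_i^t\in\mathcal P_i$, consider the objective

$$R(p)=\sum_{t=1}^T\sum_{i=1}^n\bar r_i^t\,\underline a_i(p_i^t)\,p_i^t$$

and the constraints

$$\sum_{i=1}^n c_i\sum_{s=1}^t\bar r_i^s\,a_i(p_i^s)\,\beta_i(t-s)\le C,\qquad t=1,\dots,T. \tag{2}$$

We compare three optimal values of $R$.

| Value | Constraints (2) are imposed for |
|---|---|
| $Z^D$ | $\bar a$ and every $\beta\in\mathcal U^b$ |
| $Z^{DD}$ | $\bar a$ and $\beta^{\max}$ |
| $F(\beta)$ | $\underline a$ and the single given $\beta$ |

The first two are those of DLS. Their Theorem 1 asserts that, if $\underline a_i$ and $\bar a_i$ are non-increasing affine members of $\mathcal U_i^a$ for all $i$, then

$$Z^{DD}=\lim_{\theta\to\infty}\frac{V_\theta^m}{\theta}\le\lim_{\theta\to\infty}\frac{V_\theta}{\theta}\le Z^D. \tag{3}$$

### 3.1 Counterexamples to the Original Bounds

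Both examples satisfy these hypotheses. In both, $c_i=C=1$ and $\mathcal P_i=[20,21]$, and the policy posts the price $20$ whenever the admission rule permits.

**Example 1 (ambiguous demand).** Take one product, $T=\tau^{\max}=2$, $\bar r^1=\bar r^2=1$ and $\mathcal U^b=\{\beta^{\max}\}$. Let $\mathcal U^a$ consist of $\bar a(p)=21-p$ and $\underline a=\bar a/2$. Constraint (2) at $t=2$ reads $\bar a(p^1)+\bar a(p^2)\le1$. Hence $Z^{DD}=Z^D\le 21/2$.

Group the $2\theta$ sub-periods into $\theta$ pairs. Under either acceptance function, a pair contains a customer willing to pay $20$ with probability at least $3/4$. The policy serves all willing customers up to a total of $\theta$, so it makes at least as many sales as there are such pairs. Thus

$$V_\theta=V_\theta^m\ge15\,\theta\qquad\text{for every }\theta.$$

Both the equality and the last inequality in (3) fail.

**Example 2 (known demand, ambiguous service time).** Take two products, $T=5$ and $\mathcal U_i^a=\{p\mapsto21-p\}$. Let $\bar r_1^1=\bar r_2^3=\bar r_2^5=1$, with all other arrival probabilities zero. Let $\tau_1^{\max}=5$ and $\tau_2^{\max}=1$, and let $\mathcal U_1^b$ consist of the two tails

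$$(\beta_1(1),\dots,\beta_1(4))=(0.6,\,0.6,\,0.2,\,0.2)\quad\text{and}\quad(0.4,\,0.4,\,0.4,\,0.4).$$

Write $x_1,x_3,x_5$ for the deterministic sales in periods $1,3,5$. The first tail imposes $0.6x_1+x_3\le1$, and the second imposes $0.4x_1+x_5\le1$. Adding these gives $x_1+x_3+x_5\le2$, so $Z^D\le42$.

Every customer accepts the price $20$. The policy therefore sells $\theta$ units in period 1 and fills all free capacity in periods 3 and 5. Its expected sales are $\theta\,(3-\beta_1(1)-\beta_1(3))=2.2\,\theta$ under either tail. Thus $V_\theta\ge44\,\theta$ for every $\theta$, and the last inequality in (3) fails even with known demand.

Example 2 also refutes Corollary 2 of DLS and, with $\theta=1$, their Proposition 1 and Corollary 1. The error is in the proof of that proposition, which takes the mean prices of an optimal policy as a candidate solution for $Z^D$. Those means depend on $(a,\beta)$. The proof evaluates them under $\underline a$ in the objective, but under $\bar a$ and each separate $\beta$ in the constraints, and treats the results as one vector.

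### 3.2 Asymptotic Analysis with the Corrected Approximation

**Assumption 1.** *For each $i$, we have $\underline a_i\in\mathcal U_i^a$, and one of the following holds:*

*(a) $\underline a_i$ is affine;*

*(b) $\underline a_i$ is a bijection onto an interval, and $q\mapsto q\,\underline a_i^{-1}(q)$ is concave.*

Case (a) covers the hypotheses of Theorem 1 of DLS, and case (b) corresponds to their Corollary 2. In both cases the monotone function $\underline a_i$ is continuous. Since the null prices are feasible, $F(\beta)$ is attained.

**Theorem 1.** *Suppose Assumption 1 holds, and let $K=\frac32T\sum_ip_i^{\max}$. For every $\theta\in\mathbb N$,*

$$\theta F(\beta^{\max})-K\sqrt\theta\ \le\ V_\theta\ \le\ \theta\inf_{\beta\in\mathcal U^b}F(\beta). \tag{4}$$

*Consequently,*

$$F(\beta^{\max})=\lim_{\theta\to\infty}\frac{V^m_\theta}{\theta}\le\liminf_{\theta\to\infty}\frac{V_\theta}{\theta}\le\limsup_{\theta\to\infty}\frac{V_\theta}{\theta}\le\inf_{\beta\in\mathcal U^b}F(\beta). \tag{5}$$

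*Proof.* Let $N_i^t$ be the number of sales of product $i$ in period $t$.

*Upper bound.* Fix $\beta\in\mathcal U^b$ and run any policy under $(\underline a,\beta)$. Let $P_i^t$ be the price it posts for product $i$ in a uniformly chosen sub-period of period $t$. By Jensen's inequality, there is a price $p_i^t\in\mathcal P_i$ with

$$\mathbb E[\underline a_i(P_i^t)]=\underline a_i(p_i^t),\qquad \mathbb E[\underline a_i(P_i^t)P_i^t]\le\underline a_i(p_i^t)\,p_i^t.$$

Indeed, take $\mathbb E[P_i^t]$ in case (a), and $\underline a_i^{-1}(\mathbb E[\underline a_i(P_i^t)])$ in case (b). Each customer is independent of the past, so $\mathbb E[N_i^t]=\theta\bar r_i^t\underline a_i(p_i^t)$ and the expected revenue is at most $\theta R(p)$.

The service times of sales in period $s$ are independent of $N_i^s$, so $\mathbb E[D_i(t)]=\sum_{s\le t}\mathbb E[N_i^s]\,\beta_i(t-s)$. Taking expectations in (1) now gives (2) for $(\underline a,\beta)$. Hence $R(p)\le F(\beta)$.

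*Lower bound.* Let $p$ attain $F(\beta^{\max})$, and put $x_i^t=\bar r_i^t\underline a_i(p_i^t)$. In period $t$, post $p_i^t$ until $\lfloor\theta x_i^t\rfloor$ sales of product $i$ have been made. Whatever the service times, sales within these limits create a load of at most

$$\sum_ic_i\sum_{s\le t}\theta x_i^s\,\beta_i^{\max}(t-s)\le\theta C,$$

so the admission rule never blocks them. Under any $(a,\beta)$ we therefore have $N_i^t=\min\{X,\lfloor\theta x_i^t\rfloor\}$, where $X\sim\mathrm{Bin}(\theta,\bar r_i^ta_i(p_i^t))$. Since $\mathbb E[X]\ge\theta x_i^t$,

$$N_i^t\ge\theta x_i^t-1-\big|X-\mathbb E[X]\big|.$$

The variance of $X$ is at most $\theta/4$, so $\mathbb E[N_i^t]\ge\theta x_i^t-\frac32\sqrt\theta$. Multiplying by $p_i^t$ and summing completes the proof of (4).

Taking $\mathcal U^b=\{\beta^{\max}\}$ in (4) gives the equality in (5). Taking the given $\mathcal U^b$ yields the inequalities. □

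Appendix A shows that the lower and upper limits in (5) coincide. Thus (3) becomes true once $Z^{DD}$ is replaced by $F(\beta^{\max})$ and $Z^D$ by $\inf_\beta F(\beta)$. The following parts hold without any replacement.

**Corollary 1.** *Suppose Assumption 1 holds.*

*i) We always have $Z^{DD}\le\lim V_\theta^m/\theta\le\lim V_\theta/\theta$.*

*ii) If $\underline a=\bar a$, the equality in (3) holds.*

*iii) If $\underline a=\bar a$ and each $\mathcal U_i^b$ has a pointwise largest member $\bar\beta_i$, all of (3) holds.*

*Proof.* Since $\underline a\le\bar a$, we have $Z^{DD}\le F(\beta^{\max})$, with equality when $\underline a=\bar a$. In case iii), the constraints for $\bar\beta$ imply those for every $\beta\in\mathcal U^b$, so $Z^D=F(\bar\beta)$. Now apply (5). □

**Remark 1.**

i) Example 1 shows that the hypothesis $\underline a=\bar a$ cannot be dropped from part ii) or iii). Example 2 shows the same for the hypothesis on $\mathcal U_i^b$ in part iii).

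ii) The failure in Example 1 is typical. Suppose that, for every $i$, the functions $\underline a_i$ and $\bar a_i$ are affine and distinct. Both vanish at $p_i^{\max}$, so $\underline a_i=\rho_i\bar a_i$ with $\rho_i<1$. An optimal solution for $Z^{DD}$ then satisfies the constraints of $F(\beta^{\max})$ strictly. If the two values are equal, that solution maximizes the concave function $R$ locally, and hence globally, over the whole price box. In this setting the equality in (3) therefore holds only when the capacity constraints have no effect on $Z^{DD}$.

iii) By (4), the booking-limit policy above is asymptotically optimal whenever $\beta^{\max}\in\mathcal U^b$. The policy of DLS need not be. In Example 1 it earns at most $10.5\,\theta$ under $\underline a$, while $V_\theta\ge15\,\theta$.

## 4 Conclusion and Future Research

The asymptotic theorem of DLS needs two changes. Capacity must be planned for the lowest demand, since booking limits can turn away any excess. In the upper bound, the worst service-time distribution must be chosen after optimizing the prices. With these changes, and under Assumption 1, the theorem follows from one application of Jensen's inequality and one variance bound. We have not determined the value of $\lim V_\theta/\theta$ for general $\mathcal U^b$, where a policy may learn from the departures it observes.

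## References

Balseiro, S. R., Ma, W., and Zhang, W. (2023). Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

Ben-Tal, A., Goryashko, A., Guslitzer, E., and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376.

Besbes, O., Elmachtoub, A. N., and Sun, Y. (2019). Static pricing: Universal guarantees for reusable resources. arXiv:1905.00731.

Doan, X. V., Lei, X., and Shen, S. (2020). Pricing of reusable resources under ambiguous distributions of demand and service time with emerging applications. *European Journal of Operational Research*, 282(1):235–251. Accepted manuscript: wrap.warwick.ac.uk/124970.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020.

Gallego, G. and van Ryzin, G. (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research*, 45(1):24–41.

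Lei, Y. and Jasin, S. (2020). Real-time dynamic pricing for revenue management with reusable resources, advance reservation, and deterministic service time requirements. *Operations Research*, 68(3):676–685.

Levi, R. and Radovanović, A. (2010). Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research*, 58(2):503–507.

Marandi, A. and den Hertog, D. (2018). When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? *Mathematical Programming*, 170(2):555–568.

## APPENDIX

## A Existence of the Middle Limit

The argument follows the pattern of Fekete's lemma on superadditive sequences. It uses the fact that a policy may depend on the whole past and may reopen a product within a period.

**Proposition 1.** *In the model of Section 2, $V_\theta/\theta$ converges as $\theta\to\infty$.*

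*Proof.* Fix a policy $\pi$ at scale $\theta$. Let $\theta'\ge\theta$ and $m=\lfloor\theta'/\theta\rfloor$. At scale $\theta'$, divide each period into $m$ consecutive blocks of $\theta$ sub-periods, and close all products in any sub-periods left over. The $k$th blocks of all periods form subsystem $k$. Each subsystem obeys the admission rule with its own load and capacity $\theta C$, so the whole system obeys the rule as well.

Subsystem 1 follows $\pi$, choosing prices $p_i^t$ and making $N_i^t$ sales. Every other subsystem posts $p_i^t$ until it has made $N_i^t$ sales of product $i$ or its admission rule closes that product. This defines a policy $\pi'$ at scale $\theta'$.

Fix $(a,\beta)$, a period $t$, and one of the other subsystems, whose quantities we mark with primes. Let $X_i$ and $X_i'$ count the customers willing to pay $p_i^t$ in the two blocks. Given the prices, they are independent binomial variables with the same law, so $\mathbb E|X_i-X_i'|\le\sqrt\theta$.

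Draw the service times in advance, with $\tau_{isj}$ reserved for the $j$th sale of product $i$ in period $s$. Let $L$ and $L'$ be the loads at the start of period $t$. Since $N_i'^{\,s}\le N_i^s$,

$$L'-L\le\Delta:=\sum_ic_i\sum_{\substack{s<t\\ t-s<\tau_i^{\max}}}\ \sum_{j=1}^{N_i^s}\Big(\mathbb I\{\tau'_{isj}>t-1-s\}-\mathbb I\{\tau_{isj}>t-1-s\}\Big).$$

Given $N_i^s$, the innermost sum has at most $\theta$ independent terms, each with mean zero and variance at most $1/2$. Hence $\mathbb E|\Delta|\le T\sqrt\theta\sum_ic_i$.

If the primed admission rule closes no product in period $t$, then

$$N_i'^{\,t}=\min\{N_i^t,X_i'\}\ge N_i^t-|X_i-X_i'|,$$

because $N_i^t\le X_i$. Otherwise, with $\bar c=\max_ic_i$,

$$L'+\sum_ic_iN_i'^{\,t}+\bar c>\theta C\ge L+\sum_ic_iN_i^t,$$

so each of the non-negative differences $N_i^t-N_i'^{\,t}$ is at most $\Delta+\bar c$. In both cases,

$$N_i^t-N_i'^{\,t}\le|X_i-X_i'|+|\Delta|+\bar c.$$

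Multiply by the prices, take expectations, and sum over products, periods and subsystems. This gives

$$J_{\theta'}(\pi';a,\beta)\ge m\big(J_\theta(\pi;a,\beta)-K'\sqrt\theta\big),$$

where $K'$ depends only on $n$, $T$, the $c_i$ and the $p_i^{\max}$. Therefore $V_{\theta'}\ge m(V_\theta-K'\sqrt\theta)$, and

$$\liminf_{\theta'\to\infty}\frac{V_{\theta'}}{\theta'}\ge\frac{V_\theta}{\theta}-\frac{K'}{\sqrt\theta}.$$

The sequence $V_\theta/\theta$ is bounded by $T\max_ip_i^{\max}$. Taking the upper limit over $\theta$ completes the proof. □
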